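# THE EXACT WORST-CASE CONVERGENCE RATE OF ARC-GV AND SMOOTH MARGIN BOOSTING

Claude

*Autonomous unpublished manuscript*

We determine how many iterations Breiman's arc-gv and the two smooth margin algorithms of Rudin, Schapire and Daubechies need, in the worst case, to come within $\varepsilon$ of the maximum margin $\rho$ on $m$ examples. For all three algorithms the answer is
$$(1+o(1))\,\tfrac43(1-\rho^2)^2\tanh^{-1}(\rho)\,\varepsilon^{-3}\ln m$$
as $m\to\infty$ and $\varepsilon\to0$ with $\ln(1/\varepsilon)=m^{o(1)}$. The main result is the lower bound, which holds even when the weak learning algorithm always returns the unique best weak classifier. The cubic rate already occurs on training sets of size polylogarithmic in $1/\varepsilon$. Hence the exponent 3 cannot be lowered even at the price of a factor polynomial in $m$, and in the worst case these algorithms are slower than AdaBoost$^*$ by a factor of order $1/\varepsilon$.

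**1. Introduction.** The margin theory of Schapire et al. [13] relates the generalization error of a voting classifier to its margins on the training set. AdaBoost [5] produces large margins but need not maximize the smallest one [11], and several variants have been designed to do so. One of the earliest is Breiman's arc-gv [2], which shortens AdaBoost's step by an amount determined by the current margin. Rudin, Schapire and Daubechies [12] introduced coordinate ascent boosting and approximate coordinate ascent boosting, which use the "smooth margin" in the same way. None of these three algorithms has a parameter to tune, and all converge to the maximum margin.

The convergence rates proved in [12] are at best roughly cubic in $1/\varepsilon$, whereas other boosting algorithms have quadratic rates. The experiments reported there converge much faster than the bounds predict. One might therefore hope that the cubic rate is an artifact of the proofs, or of an uncooperative weak learning algorithm. We show that it is neither.

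- We construct training sets on which these algorithms need order $\varepsilon^{-3}\ln m$ iterations in the *optimal case*, where the weak classifier with the largest edge is chosen at every iteration. No ties occur, and the slow convergence lasts for $\exp(m^\nu)$ iterations, for some $\nu>0$.
- We prove an upper bound with the same leading constant, valid for every weak learning algorithm whose edges are at least $\rho$. In the worst case, then, the best weak learning algorithm is no more helpful than the poorest admissible one.

1.1. *Known upper bounds.* Theorems 5.2 and 6.1 of [12] bound the number of iterations of all three algorithms by a multiple of $\varepsilon^{-(3-\rho)/(1-\rho)}$. This exponent exceeds 3 and is unbounded as $\rho\to1$. For the smooth margin algorithms, Theorem 5.3 of [12] gives $O(\varepsilon^{-3-\delta})$ for each $\delta>0$, with an unspecified constant that depends on the training set. We know of no published improvement of these bounds.

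By comparison, Rätsch and Warmuth's AdaBoost$^*$ [10] needs $O(\varepsilon^{-2}\ln m)$ iterations. So do the algorithm of Shalev-Shwartz and Singer [14] and, with suitable shrinkage, step size rules studied by Telgarsky [15]. Each of these has a parameter that is set according to $\varepsilon$.

1.2. *Known lower bounds.* Klein and Young [7] proved a general lower bound of order $\varepsilon^{-2}\ln m$. Grønlund, Larsen and Mathiasen [6] showed that $\Theta(\varepsilon^{-2}\ln(m\varepsilon^2))$ weak classifiers are necessary and sufficient when $\varepsilon$ is not too small. These bounds count the weak classifiers in a good combination, so they cannot separate arc-gv from AdaBoost$^*$.

The closest earlier result is Theorem 5.4 of [12]. It says that *if* every edge equals $\rho$ exactly, then the smooth margin of approximate coordinate ascent boosting cannot converge at the rate $t^{-1/3-\delta}$. No training set satisfying this hypothesis is exhibited, and neither arc-gv nor the dependence on $m$ is treated. Theorem 7.5 of [12] does construct a training set on which AdaBoost's edges can be kept in a narrow interval, but there the weak learning algorithm passes over better classifiers. In the optimal case this is forbidden. We must hold the edges of *all* weak classifiers down, to an accuracy that eventually becomes far smaller than $1/m$.

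Section 2 describes the algorithms, and Section 3 introduces the quantity on which both bounds rest. The upper bounds are stated in Section 4 and the lower bound in Section 5. Section 6 gives the construction. The longer proofs are collected in Sections 7 and 8.

**2. Notation and the algorithms.** We mostly follow [12]. A training set is a matrix $\mathbf M\in\{-1,1\}^{m\times n}$, $m\ge2$, with $M_{ij}=1$ when weak classifier $j$ is correct on example $i$. No column consists only of $1$'s. The margin of a nonzero $\boldsymbol\lambda\in\mathbb R^n_+$ is $\mu(\boldsymbol\lambda):=\min_i(\mathbf M\boldsymbol\lambda)_i/\|\boldsymbol\lambda\|_1$. Its maximum $\rho$ is rational and equals $\min_{\mathbf d}\max_j(\mathbf d^T\mathbf M)_j$, where $\mathbf d$ ranges over distributions on the examples. We assume $\rho>0$ and put $\gamma:=\tanh^{-1}\rho$.

Boosting starts from $\boldsymbol\lambda_1=\mathbf0$. At iteration $t$ it forms the distribution $d_{t,i}\propto e^{-(\mathbf M\boldsymbol\lambda_t)_i}$, receives a column $j_t$ with *edge* $r_t:=(\mathbf d_t^T\mathbf M)_{j_t}$, and adds a step $\alpha_t$ to coordinate $j_t$. In the *optimal case* $j_t$ maximizes the edge. In the *nonoptimal case* it is any column with $r_t\ge\rho$. Write
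$$\gamma_t:=\tanh^{-1}r_t,\qquad s_t:=\|\boldsymbol\lambda_t\|_1,\qquad \mu_t:=\mu(\boldsymbol\lambda_t),\qquad \Phi_t:=-\ln\sum_ie^{-(\mathbf M\boldsymbol\lambda_t)_i}.$$
The *smooth margin* is $\Phi_t/s_t$, and $g_t:=\max(0,\Phi_t/s_t)$. By convention $g_1=\mu_1=0$. From the definitions,
$$\Phi_t<s_t\mu_t\le\Phi_t+\ln(1/d_{t,i})\qquad\text{for every }i,\tag{2.1}$$
so $g_t<\rho$. Equation (4.2) of [12] is the recursion
$$\Phi_{t+1}-\Phi_t=\int_{\gamma_t-\alpha_t}^{\gamma_t}\tanh u\,du.\tag{2.2}$$

The algorithms we study take the step
$$\alpha_t=\gamma_t-\varphi_t,\qquad\varphi_t:=\tanh^{-1}\theta_t,$$
for some *target* $\theta_t$. We call an algorithm *self-targeting* if it is of one of the following two types.

(A) Coordinate ascent boosting. If $g_t=0$, then $\theta_t=0$. Otherwise the step maximizes the smooth margin along the chosen coordinate, and it is the unique positive step for which $\theta_t=g_{t+1}$ ([12], equation (4.3) and Proposition 4.2).

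(B) The target is a deterministic function of the columns and steps of the earlier iterations, and, with $\theta_0:=0$,
$$g_t\le\theta_t\le\max(0,\mu_t,\theta_{t-1}).$$

Approximate coordinate ascent boosting is of type (B), with $\theta_t=g_t$. For arc-gv, as formulated in [12], the target is $\mu_t$. This gives an infinite step when $\mu_t=-1$, so a starting convention is needed. Type (B) covers both the rule $\theta_t=\max(0,\mu_t)$ and the rule that takes AdaBoost's step ($\theta_t=0$) until the smooth margin is positive. It also covers the variant $\theta_t=\max(0,\mu_1,\ldots,\mu_t)$ (cf. [8]).

In every case $g_t\le\theta_t\le\rho\le r_t$. Thus $\alpha_t\ge0$, and $g_t$ is nondecreasing by (2.2). We will also use (2.2) in the form
$$\Phi_{t+1}-\Phi_t-\alpha_tg_t=\int_{\theta_t}^{r_t}\frac{v-g_t}{1-v^2}\,dv.\tag{2.3}$$

LEMMA 2.1 (Targets follow the smooth margin). *For an algorithm of type (B), suppose that $s_k\mu_k\le\Phi_k+\Lambda$ for all $k\le t$ with $\mu_k>0$. If $\theta_t>0$, then $s_t\theta_t\le\Phi_t+\Lambda$.*

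PROOF. This is immediate if $\theta_t\le\mu_t$. Otherwise $\theta_t\le\theta_{t-1}$, and induction and (2.2) give $s_t\theta_{t-1}\le\Phi_{t-1}+\Lambda+\alpha_{t-1}\theta_{t-1}\le\Phi_t+\Lambda$. □

By (2.1) we may always take $\Lambda=\ln m$. Hence, for both types,
$$\theta_t\le g_{t+1}+(\ln m)/s_t\qquad(t\ge2).\tag{2.4}$$

**3. A nearly conserved quantity.** The proofs in [12] follow the products $s_t(\rho-g_t)^p$ for exponents $p$ slightly above and slightly below 2. To avoid the loss in the exponent, we replace the power by a relative entropy. For $0\le g\le\rho$, let
$$K(g):=\int_g^\rho\frac{v-g}{1-v^2}\,dv.$$
This is the relative entropy between $\pm1$-valued variables with means $g$ and $\rho$, which also underlies the margin bounds of [10]. It is convex and decreasing, and
$$\frac{(\rho-g)^2}{2}\le K(g)\le\frac{(\rho-g)^2}{2(1-\rho^2)}.\tag{3.1}$$
The upper bound is asymptotically exact as $g\to\rho$. Define
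$$L_t(z):=\int_z^\gamma(s_t\tanh u-\Phi_t)\,du,\qquad P_t:=\max_{0\le z\le\gamma}L_t(z),$$
and put $z_t:=\tanh^{-1}g_t$ and $a_t:=\gamma-z_t$. Note that $\rho-g_t\le a_t\le(\rho-g_t)/(1-\rho^2)$. The maximum is attained at $z_t$, so
$$P_t=s_tK(g_t)+\gamma\max(0,-\Phi_t),\qquad P_1=\gamma\ln m.\tag{3.2}$$

PROPOSITION 3.1 (Properties of $P_t$). *For every self-targeting algorithm and every $t$:*

1. $P_t\le B:=\gamma\bigl(\ln m+\gamma/(1-\rho)\bigr)$.
2. $P_{t+1}\ge P_t-\tfrac12\alpha_ta_t\,[(\varphi_t-z_t)+(\gamma_t-\gamma)]$.

PROOF. Let $A(x,y):=\int_0^1\tanh((1-u)x+uy)\,du$. Both partial derivatives of $A$ lie in $[0,1/2]$. By (2.2),
$$L_{t+1}(z)-L_t(z)=\alpha_t(\gamma-z)\,[A(z,\gamma)-A(\varphi_t,\gamma_t)].$$
Taking $z=z_t$ gives property 2.

Taking $z=z_{t+1}$ gives an upper bound on $P_{t+1}-P_t$. If $\gamma_t\ge1/(1-\rho)$, then
$$A(\varphi_t,\gamma_t)\ge(\ln\cosh\gamma_t)/\gamma_t\ge1-1/\gamma_t\ge\rho,$$
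and the bracket is at most zero. Otherwise $\alpha_t\le1/(1-\rho)$, and the bracket is at most $A(z_{t+1},\gamma)-A(z_t,\gamma)\le z_{t+1}-z_t$. These increments sum to at most $\gamma$, which gives property 1. □

This proof uses only (2.2) and the inequalities $g_k\le\theta_k\le r_k$ and $g_k<\rho\le r_k$. We may therefore apply it during our construction, before $\rho$ is known to be the maximum margin. In that setting property 2 needs no assumption on $g_{t+1}$, and $P_{t+1}>0$ implies $g_{t+1}<\rho$.

**4. Convergence rates.** For $0<\varepsilon<\rho$, let $N_\varepsilon$ be the least $N$ with $\mu_{N+1}\ge\rho-\varepsilon$. The two theorems of this section hold for every self-targeting algorithm in the nonoptimal case, and hence also in the optimal case.

THEOREM 4.1 (Explicit convergence rate). $N_\varepsilon\le1+2B\varepsilon^{-3}$.

THEOREM 4.2 (Leading constant). *As $\varepsilon\to0$,*
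$$N_\varepsilon\le(1+o(1))\,\tfrac43(1-\rho^2)^2B\,\varepsilon^{-3},$$
*where the $o(1)$ term depends only on $\rho$ and $\varepsilon$.*

For the two smooth margin algorithms, the same proofs bound the time at which $g_t$ reaches $\rho-\varepsilon$, after which the margin stays above $\rho-\varepsilon$. For arc-gv our bounds, like Theorem 6.1 of [12], concern the best margin so far. The next example shows that this restriction is needed in the nonoptimal case.

EXAMPLE 4.1. Take 162 examples and three columns that err on disjoint sets of sizes 27, 45 and 75. A fourth column errs on the first set and on 23 examples of the second. Then $\rho=1/3$. Run arc-gv with $\theta_t=\max(0,\mu_t)$ on columns 1, 2, 3. Each has edge $2/3$ and receives the step $\frac12\ln5$, so $\mu_4=\rho$. Column 4 now has edge exactly $1/3$, so it can be chosen any number of times, with step zero. If column 1 is chosen next, its edge is $16/25$, the step is $\frac12\ln(41/18)$, and the margin falls below $1/7$. This fall can occur arbitrarily late.

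**5. The rate is attained in the optimal case.** Fix a rational $\rho\in(0,1)$, let $Q$ be the denominator of $(1-\rho)/2$, and put
$$c_\rho:=\tfrac43(1-\rho^2)^2\tanh^{-1}\rho.$$
The following is our main result.

THEOREM 5.1 (Lower bound). *For every $\delta>0$ there are $\nu>0$ and $m_0$, depending only on $\rho$ and $\delta$, with the following property. For every self-targeting algorithm and every multiple $m\ge m_0$ of $Q$, there is a matrix $\mathbf M$ with $m$ rows and maximum margin exactly $\rho$ on which the optimal-case run satisfies*
$$\rho-\mu_t\ge(1-\delta)\Bigl(\frac1{\rho^3}+\frac{t}{c_\rho\ln m}\Bigr)^{-1/3}\qquad\text{for all }1\le t\le\exp(m^\nu).$$
*At each of these iterations, the column of largest edge is unique.*

COROLLARY 5.1 (Exact worst case). *Fix a self-targeting algorithm. Let $m\to\infty$ through multiples of $Q$ and let $\varepsilon\to0$, with $\ln(1/\varepsilon)=m^{o(1)}$. The largest value of $N_\varepsilon$ over matrices with $m$ rows and maximum margin $\rho$ is*
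$$(1+o(1))\,c_\rho\,\varepsilon^{-3}\ln m,$$
*in both the optimal and the nonoptimal case.*

PROOF. The upper bound is Theorem 4.2. For the lower bound, fix $\delta$. By Theorem 4.1 we eventually have $N_\varepsilon+1\le\exp(m^\nu)$. Theorem 5.1 with $t=N_\varepsilon+1$ then gives
$$N_\varepsilon+1\ge c_\rho\ln m\,\bigl[(1-\delta)^3\varepsilon^{-3}-\rho^{-3}\bigr].\qquad\square$$

With $\delta=1/2$, the same argument applies when $m$ is a suitable fixed power of $\ln(1/\varepsilon)$. So no bound of the form $\mathrm{poly}(m)\,\varepsilon^{-p}$ with $p<3$ holds in the optimal case. Theorem 5.1 limits guarantees that are uniform over training sets. Its matrix depends on the algorithm, and it makes no assertion about iterations beyond $\exp(m^\nu)$.

**6. Construction of the training set.** We create one new column per iteration while running the algorithm, as in the resisting oracle method of [9]. Afterward we verify that each column was the best one at its own iteration. By Proposition 3.1, the run will be slow if $r_t-\rho$ and $\theta_t-g_t$ are small compared with $a_t$.

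The examples play three roles. Two large groups carry almost all the weight and determine which column is best. A chain of ever lighter groups corrects rounding errors, so that edges can be prescribed very precisely. Finally, one comparatively heavy example keeps the margin close to the smooth margin.

From now on $c,C>0$ and the constants in $O(\cdot)$ depend only on $\rho$, and may change from line to line. We first take $\nu\le1/100$ sufficiently small and then $m$ sufficiently large. In this section and Section 8, $o(1)$ refers to $m\to\infty$ and is uniform in $t$.

6.1. *Rows and groups.* Put
$$T:=\lfloor\exp(m^\nu)\rfloor,\quad\eta:=m^{-2\nu},\quad w:=\eta^2,\quad\sigma:=m^{-1/3},\quad J:=3+\lceil3\log_2T\rceil.$$
There are $\bar m:=m/Q$ *points*. The rows of $\mathbf M$ are the pairs $(i,j)$, where $i$ is a point and $j\in\mathbb Z_Q$.

For each $j'\in\mathbb Z_Q$ there is a *reference column*, which errs on $(i,j)$ exactly when $j-j'\in\{1,\ldots,Q(1-\rho)/2\}$. The other $T$ columns depend only on the point. Column $t$ is $1-2\xi_t$, where $\xi_t$ is the indicator of the points it misclassifies. As long as only these columns are used, the $Q$ rows of a point have equal weight, and we may regard $\mathbf d_t$ as a distribution on points.

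Divide the points into groups $\mathcal G_0,\ldots,\mathcal G_J$. The group $\mathcal G_0$ is a single point. Each of $\mathcal G_3,\ldots,\mathcal G_J$ has $m_*:=\lceil\bar m^{3/4}\rceil$ points, and $\mathcal G_1,\mathcal G_2$ share the rest as equally as possible. Let $W_{\ell,t}$ be the weight of $\mathcal G_\ell$ under $\mathbf d_t$. Let $d^\ell_t$ and $E^\ell_t$ be the conditional distribution and expectation on $\mathcal G_\ell$.

We will steer the $W_{\ell,t}$ toward *nominal weights*. With $\omega_t:=(1+w^2(t-1))^{-3}$, these are
$$\bar W_{0,t}:=w,\qquad\bar W_{\ell,t}:=\frac{m_*}{\bar m}\max(2^{3-\ell},\omega_t)\quad(\ell\ge3),$$
with $\bar W_{1,t}=\bar W_{2,t}$ chosen to make the total 1.

We have $Jm_*/\bar m\le w^2$ and $w\ge m^{-1/25}$. Also, $\omega_t$ is at most both $(w^2t)^{-3}$ and $(w^2t)^{-1/2}$, and $1-\omega_{t+1}/\omega_t\le3w^2/(1+w^2t)$. It follows that, for $t\le T$ and $k>t$,
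$$\sigma\bar W_{\ell-1,t}\le w\bar W_{\ell,t}\quad(2\le\ell\le J),\qquad\sigma\bar W_{J,t}\le wt^{-3},\tag{6.1}$$
$$|\bar W_{\ell,t+1}-\bar W_{\ell,t}|\le Cwt^{-1/2}\,\bar W_{\ell,t},\qquad\sum_\ell|\bar W_{\ell,k}-\bar W_{\ell,t}|\le2wt^{-1/2}.\tag{6.2}$$

6.2. *Rationing the mistakes within a group.* Fix $\ell\ge1$ and omit it from the notation. The points of the group take turns being misclassified, and a bit $b_t(i)$ records whether point $i$ has had its turn. Initially $b_1=0$, except that $b_1=1$ on $\lfloor|\mathcal G_2|/2\rfloor$ points of $\mathcal G_2$. Let
$$p_t:=E_tb_t,\qquad v_t:=p_t(1-p_t).$$

Given a desired error rate $u\in(0,1/2]$, the *rationing rule* first defines a function $\bar\xi_t$ with values in $[0,1]$, and then rounds it to $\xi_t$.

- If $p_t+u\le1$, then $\bar\xi_t=u/(1-p_t)$ where $b_t=0$, and $\bar\xi_t=0$ where $b_t=1$. We set $b_{t+1}=b_t+\xi_t$ and $\beta_t=u/(1-p_t)$.
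- If $p_t+u>1$, then $\bar\xi_t=1$ where $b_t=0$, and $\bar\xi_t=(p_t+u-1)/p_t$ where $b_t=1$. We set $b_{t+1}=b_t+\xi_t-1$ and $\beta_t=(1-u)/p_t$.

In both cases,
$$\bar\xi_t=u-\beta_t(b_t-p_t),\qquad u\le\beta_t\le1.\tag{6.3}$$
We take for $\xi_t$ any $\{0,1\}$-valued function that agrees with $\bar\xi_t$ wherever $\bar\xi_t\in\{0,1\}$ and satisfies
$$|E_t[f\,(\xi_t-\bar\xi_t)]|\le\sigma\|f\|_\infty\quad\text{for }f=1,\ \ f=\xi_k,\ \ f=d_k/d_t-1\quad(k<t).\tag{6.4}$$
Then $b_{t+1}$ is again a bit. Moreover, $\xi_t$ and $b_{t+1}$ are *nested*, meaning that one of them is pointwise at most the other.

The proof of Theorem 7.5 in [12] keeps weights balanced in a related way, by misclassifying the lightest examples. The probabilities $\bar\xi_t$ have the form used in Chromy's sequential sampling method [3, 4]. The negative dependence of such sampling schemes [1] suggested Lemma 6.3 below.

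LEMMA 6.1 (Rounding). *Suppose that the rule was used at iterations $1,\ldots,t-1$, where $t\le T$, and that $2\gamma\ge\alpha_1\ge\cdots\ge\alpha_{t-1}>0$. Then $|\ln(d_k/d_t)|\le4\alpha_k$ on the group for all $k<t$, and a function $\xi_t$ as above exists.*

6.3. *One iteration.* If column $t$ has weighted error $q_t=(1-r_t)/2$, the weight update is
$$d_{t+1,i}=d_{t,i}\,[1+\tau_t(\xi_t(i)-q_t)],\tag{6.5}$$
where $\tau_t:=\tau(\alpha_t,q_t)$ and $\tau(\alpha,q):=(e^{2\alpha}-1)/(1+q(e^{2\alpha}-1))$. We build column $t$ as follows.

1. Plan the step $\hat\alpha_t:=(1+\eta+\eta/t)a_t$. Let $\hat q_t$ be the weighted error to which the algorithm would respond with this step. Put $\hat\tau_t:=\tau(\hat\alpha_t,\hat q_t)$ and $x_\ell:=(\bar W_{\ell,t+1}-W_{\ell,t})/\hat\tau_t$ for $0\le\ell\le J$.
2. Misclassify the point of $\mathcal G_0$ if and only if $W_{0,t}<w$. Put $y_0:=W_{0,t}(E^0_t\xi_t-\hat q_t)-x_0$.
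3. For $\ell=1,\ldots,J$ in turn, apply the rationing rule to $\mathcal G_\ell$ with rate $u_\ell:=\hat q_t+(x_\ell-y_{\ell-1})/W_{\ell,t}$. Put $y_\ell:=W_{\ell,t}(E^\ell_t\xi_t-u_\ell)$.
4. Give the column to the algorithm, which takes its step $\alpha_t$.

Each group thus absorbs the error $y_{\ell-1}$ left by its predecessor. With $y_{-1}:=0$, and since $\sum_\ell x_\ell=0$,
$$W_{\ell,t}(E^\ell_t\xi_t-\hat q_t)=x_\ell+y_\ell-y_{\ell-1},\qquad q_t-\hat q_t=y_J.\tag{6.6}$$

6.4. *Properties of the construction.* The first property is that the construction succeeds and the resulting run is slow.

LEMMA 6.2 (The run). *The construction can be carried out for $t=1,\ldots,T$. The steps $\alpha_t$ decrease, all rates $u_\ell$ lie in $[c,1/2]$, and*
$$\gamma t^{-1/2}\le a_t\le\alpha_t\le2a_t,\qquad c\eta a_t\le r_t-\rho\le C\nu a_t,\tag{6.7}$$
$$\mu_t\le g_t+C\nu a_t^2,\qquad g_{t+1}-g_t\le(1+C\nu)\frac{K(g_t)^2}{\gamma\ln m}.\tag{6.8}$$
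*Furthermore, for $t\le T+1$,*
$$\sum_\ell|W_{\ell,t}-\bar W_{\ell,t}|\le Cwa_t.\tag{6.9}$$

The second is that, up to rounding, a column has its smallest error at its own iteration.

LEMMA 6.3 (Errors at other iterations). *For $\ell\ge1$, $t\le T$ and $k\le T+1$ with $k\ne t$,*
$$E^\ell_k\xi_t\ge E^\ell_t\xi_t+c\,\alpha_tv_{\ell,t}-C\sigma\alpha_{\min(k,t)}.$$

The gain here vanishes when the bits of a group are all equal. We use two large groups, started out of phase, so that this never happens to both at once.

LEMMA 6.4 (The large groups stay out of phase). *For all $t\le T$, $v_{1,t}+v_{2,t}\ge c$.*

**7. Proofs from Section 4.**

PROOF OF THEOREM 4.1. Let $t<N_\varepsilon$. For $k\le t$, both $g_{k+1}$ and $\theta_k$ are below $\rho-\varepsilon$, so $\alpha_k\ge r_k-\theta_k\ge\varepsilon$. By Proposition 3.1, (3.1) and (3.2),
$$t\varepsilon\le s_{t+1}\le B/K(g_{t+1})\le2B\varepsilon^{-2}.\qquad\square$$

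PROOF OF THEOREM 4.2. Consider the iterations $t<N_\varepsilon$. Since their steps are at least $\varepsilon$, at most $1+\varepsilon^{-5/2}\ln m$ of them have $s_t\le\varepsilon^{-3/2}\ln m$. At most $\varepsilon^{-3/2}$ of them have $g_{t+1}-g_t\ge\varepsilon^{3/2}$. Both counts are $o(B\varepsilon^{-3})$.

Let $t$ be one of the remaining iterations. For small $\varepsilon$ we have $s_tK(0)>B$, so $g_t>0$ by (3.2), and $\Phi_t=s_tg_t$. By (2.4), $\theta_t\le g_t+2\varepsilon^{3/2}$. Since $K(g_t)\ge\varepsilon^2/2$, equation (2.3) gives
$$s_{t+1}(g_{t+1}-g_t)\ge K(g_t)-\frac{2\varepsilon^3}{1-\rho^2}=(1-o(1))K(g_t).$$
The convex function $K$ lies below its chord, and $s_{t+1}K(g_{t+1})\le B$. Therefore
$$\int_{g_t}^{g_{t+1}}\frac{dg}{K(g)^2}\ge\frac{g_{t+1}-g_t}{K(g_t)K(g_{t+1})}\ge\frac{1-o(1)}B.$$
These integrals sum to at most
$$\int_0^{\rho-\varepsilon}\frac{dg}{K(g)^2}=(1+o(1))\,\tfrac43(1-\rho^2)^2\varepsilon^{-3},$$
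which bounds the number of remaining iterations as required. □

**8. Proofs from Sections 5 and 6.**

PROOF OF LEMMA 6.1. On the group, $\xi_j$ differs from $b_{j+1}-b_j$ by a constant. So $\ln(d_t/d_k)$ equals a constant plus $2S$, where
$$S=\sum_{j=k}^{t-1}\alpha_j(b_{j+1}-b_j)=-\alpha_kb_k+\sum_{j=k+1}^{t-1}(\alpha_{j-1}-\alpha_j)b_j+\alpha_{t-1}b_t.$$
We have $|S|\le\alpha_k$. Since both distributions have total mass 1, the first claim follows.

The distribution $d_1$ is uniform, so each point has conditional weight at most $Cm^{-3/4}$ at time $t$. Round the values $\bar\xi_t(i)$ independently and without bias. By Hoeffding's inequality, each condition in (6.4) fails with probability at most $2\exp(-c\sigma^2m^{3/4})=2\exp(-cm^{1/12})$. There are fewer than $2T\le2\exp(m^{1/100})$ conditions, so some rounding satisfies all of them. □

PROOF OF LEMMA 6.2. We use induction on $t$, with the following hypotheses.

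(a) $g_t<\rho$, $\ a_t\ge\gamma t^{-1/2}$ and $P_t\ge\frac12\gamma\ln m$.

(b) $|W_{\ell,t}-\bar W_{\ell,t}|\le\eta a_t\bar W_{\ell,t}$ for $\ell\ge1$.

(c) Either $W_{0,t}<w$ and the point of $\mathcal G_0$ has been misclassified at every earlier iteration, or $|\ln(W_{0,t}/w)|\le3a_t$.

These hold at $t=1$, as does (6.9). Suppose that they hold up to time $t\le T$, and that the estimates derived below hold at the earlier iterations.

*The margin.* In the first alternative of (c), $\mu_t\le0$, so $g_t=0$ and $a_t=\gamma$. Thus both alternatives give
$$|W_{0,t}-w|\le Cwa_t.\tag{8.1}$$
If $\mu_t>0$, the second alternative holds, and some row has weight at least $we^{-3\gamma}/Q$. By (2.1), the number $\theta=\mu_t$ then satisfies
$$s_t\theta\le\Phi_t+5\nu\ln m.\tag{8.2}$$

We claim that every $\theta>0$ satisfying (8.2) is at most $g_t+C\nu a_t^2$. Since $\Phi_t\le s_tg_t$, it suffices to show that $s_ta_t^2\ge c\ln m$. If $g_t>0$, this follows from (a), (3.1) and (3.2). If $g_t=0$, it follows from $a_t=\gamma$ and $-5\nu\ln m\le\Phi_t\le s_t-\ln m$. This proves the claim, and with it the first part of (6.8).

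*The target.* We describe the algorithm's response by a function $\varphi(\alpha)$, such that it takes the step $\alpha$ when $\gamma_t=\alpha+\varphi(\alpha)$. For type (B), and for type (A) with $g_t=0$, this function is constant. In these cases the target is zero or satisfies (8.2), by Lemma 2.1.

For type (A) with $g_t>0$, the equation $\theta_t=g_{t+1}$ reads
$$s_t(\tanh\varphi-g_t)=\int_0^\alpha[\tanh(\varphi+u)-\tanh\varphi]\,du.$$
For $\varphi\ge z_t$, the left side increases strictly from zero. The right side is nonincreasing in $\varphi$, tends to zero as $\varphi\to\infty$, and increases with $\alpha$. So there is a unique solution $\varphi(\alpha)\ge z_t$, and it is continuous and nondecreasing in $\alpha$. The right side is at most $\alpha$, so $\tanh\varphi(\alpha)$ satisfies (8.2) when $\alpha\le2\gamma$.

In all cases, then, the step is a 1-Lipschitz function of $\gamma_t\in[\varphi(0),\infty)$. For small $\nu$, the claim gives
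$$0\le\varphi(\alpha)-z_t\le C\nu a_t^2<a_t\qquad(0\le\alpha\le2\gamma).\tag{8.3}$$
In particular, $\hat\alpha_t+\varphi(\hat\alpha_t)\in(\gamma,3\gamma)$. Hence $\hat q_t$ is well defined, $c\le\hat q_t\le(1-\rho)/2$, and $ca_t\le\hat\tau_t\le Ca_t$.

*The column and the step.* By (8.1), $x_0$ and $y_0$ are $O(w)$. By (a), (b) and (6.2), $x_\ell=O(\eta)\bar W_{\ell,t}$ for $\ell\ge1$.

Suppose that $y_{\ell-1}=O(w)\bar W_{\ell,t}$, as is the case for $\ell=1$. Then $u_\ell=\hat q_t+O(\eta)\in[c,1/2]$, so Lemma 6.1 applies. From (6.4) with $f=1$ we get $|y_\ell|\le\sigma W_{\ell,t}\le2\sigma\bar W_{\ell,t}$. For $\ell<J$ this is at most $2w\bar W_{\ell+1,t}$, by (6.1). So the column can be completed.

By (6.1) and (6.6), $q_t=\hat q_t+O(wt^{-3})$. The Lipschitz property now gives
$$\alpha_t=\hat\alpha_t+O(wt^{-3}),\qquad\tau_t=\hat\tau_t+O(wt^{-3}).\tag{8.4}$$
For $t\ge2$ we have $\hat\alpha_{t-1}-\hat\alpha_t\ge\eta a_t/t^2\ge\gamma\eta t^{-5/2}$. Since $w=\eta^2$, it follows that $\alpha_t<\alpha_{t-1}$. For the same reason, $(1+\eta)a_t\le\alpha_t\le(1+3\eta)a_t$ for $t\ge1$. Since $\gamma_t-\gamma=(\alpha_t-a_t)+(\varphi_t-z_t)$, (8.3) yields
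$$\eta a_t\le\gamma_t-\gamma\le3\eta a_t+C\nu a_t^2.\tag{8.5}$$
This proves (6.7).

*Hypothesis (a).* For $k\le t$ we have $s_k\ge(k-1)a_k$ and $s_kK(g_k)\le B$. Hence $a_k^3\le C\min(1,k^{-1}\ln m)$, and so
$$\sum_{k\le t}a_k^3\le Cm^\nu\ln m,\qquad\sum_{k\le t}a_k^4\le C\ln m.$$
By property 2 of Proposition 3.1, together with (8.3), (8.5) and $\eta m^\nu\to0$,
$$P_{t+1}\ge\gamma\ln m-C\sum_{k\le t}(\eta a_k^3+\nu a_k^4)\ge(1-C\nu)\gamma\ln m.\tag{8.6}$$
For small $\nu$ this is at least $\frac12\gamma\ln m$, and therefore $g_{t+1}<\rho$.

If $g_{t+1}>0$, then (2.3) and (8.5) give
$$s_{t+1}(g_{t+1}-g_t)\le K(g_t)+(\gamma_t-\gamma)(\gamma_t-z_t)\le(1+C\nu)K(g_t),$$
while $s_{t+1}=P_{t+1}/K(g_{t+1})\ge P_{t+1}/K(g_t)$. With (8.6), this proves the second part of (6.8), which is trivial if $g_{t+1}=0$.

It follows that $a_t-a_{t+1}\le Ca_t^4/\ln m$. Hence $a_{t+1}=(1-o(1))a_t$ and $a_{t+1}^{-2}\le a_t^{-2}+\gamma^{-2}$. This completes (a) at time $t+1$.

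*Hypothesis (b).* For $\ell\ge1$, (6.5), (6.6) and (8.4) give
$$W_{\ell,t+1}-\bar W_{\ell,t+1}=(\tau_t-\hat\tau_t)x_\ell+\tau_t(y_\ell-y_{\ell-1}-W_{\ell,t}\,y_J)=O(wa_{t+1})\bar W_{\ell,t+1}.\tag{8.7}$$
This implies (b) at time $t+1$, because $w=o(\eta)$.

*Hypothesis (c).* The quantity $\ln(W_{0,t}/w)$ moves up if it is negative and down otherwise, by an amount between $ca_t$ and $2\alpha_t$. So either the first alternative persists, or
$$|\ln(W_{0,t+1}/w)|\le\max\bigl(2\alpha_t,(3-c)a_t\bigr)\le3a_{t+1}.$$
This closes the induction. Finally, (6.9) follows from (8.1) and (8.7). □

PROOF OF LEMMA 6.3. We omit $\ell$. For a distribution $\pi$ and a bit $b$, the *tilt of $\pi$ by $hb$* is the distribution $\pi'\propto\pi e^{hb}$. With $p=E_\pi b$, a direct calculation gives
$$\operatorname{Cov}_{\pi'}(f,b)=\frac{e^h}{(1-p+pe^h)^2}\operatorname{Cov}_\pi(f,b).$$
This covariance is also the derivative of $E_{\pi'}f$ with respect to $h$. Hence
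$$\operatorname{Cov}_{\pi'}(f,b)=\chi\operatorname{Cov}_\pi(f,b),\qquad E_{\pi'}f-E_\pi f=\chi'h\operatorname{Cov}_\pi(f,b),\tag{8.8}$$
for some $\chi,\chi'\in[e^{-|h|},e^{|h|}]$.

*The case $k<t$.* For $k\le j\le t$, let $Y_j:=E_jb_j-E_kb_j$. The function $f=d_k/d_j-1$ is $O(\alpha_k)$ by Lemma 6.1. So (6.3) and (6.4) give
$$E_k\xi_j-E_j\xi_j=E_j[f\xi_j]=\beta_jY_j+O(\sigma\alpha_k).\tag{8.9}$$
Since $b_{j+1}-b_j-\xi_j$ is constant, it follows that
$$Y_{j+1}=(E_{j+1}b_{j+1}-E_jb_{j+1})+(1-\beta_j)Y_j+O(\sigma\alpha_k).$$

To bound the first term, note that $d_j$ is the tilt of $d_{j+1}$ by $-2\alpha_j\xi_j$, and that $u':=E_{j+1}\xi_j$ lies in $[c,1-c]$. Because $\xi_j$ and $b_{j+1}$ are nested,
$$\operatorname{Cov}_{d_{j+1}}(b_{j+1},\xi_j)=\min\bigl(p_{j+1}(1-u'),\,u'(1-p_{j+1})\bigr)\ge cv_{j+1}.$$
By (8.8), the first term is at least $c\alpha_jv_{j+1}\ge0$. As $Y_k=0$ and $0\le1-\beta_j\le1-c$, the recursion gives $Y_t\ge c\alpha_tv_t-C\sigma\alpha_k$. Now apply (8.9) with $j=t$.

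*The case $k>t$.* Let $\pi_j$ be the tilt of $d_j$ by $-2\alpha_jb_j$. Then $d_{j+1}$ is the tilt of $\pi_j$ by $2\alpha_jb_{j+1}$, and $\pi_{j+1}$ is the tilt of $\pi_j$ by $2(\alpha_j-\alpha_{j+1})b_{j+1}$. Put $V_j:=\operatorname{Cov}_{\pi_j}(\xi_t,b_{j+1})$ for $t\le j<k$. By nestedness, $V_t\ge0$.

For $j>t$, (6.3) shows that $b_{j+1}$ equals $(1-\beta_j)b_j+(\xi_j-\bar\xi_j)$ plus a constant. The function $\xi_j-\bar\xi_j$ vanishes outside one level set of $b_j$, on which $\pi_j/d_j$ is a bounded constant. So (6.4), with $f=1$ and $f=\xi_t$, gives $\operatorname{Cov}_{\pi_j}(\xi_t,\xi_j-\bar\xi_j)=O(\sigma)$. By (8.8),
$$V_j=(1-\beta_j)\chi_jV_{j-1}+O(\sigma),\qquad0<\chi_j\le e^{2(\alpha_{j-1}-\alpha_j)}.$$
Every product of consecutive $\chi_j$ is at most $e^{4\gamma}$, so $V_j\ge-C\sigma$ for all $j$.

In the sequence $\pi_t,\ldots,\pi_{k-1},d_k$, the successor of $\pi_j$ is its tilt by a nonnegative multiple of $b_{j+1}$, and these multiples sum to $2\alpha_t$. Thus (8.8) gives $E_k\xi_t\ge E_{\pi_t}\xi_t-C\sigma\alpha_t$. Finally, by (8.8), (6.3) and (6.4),
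$$E_{\pi_t}\xi_t-E_t\xi_t=-2\alpha_t\chi'\operatorname{Cov}_{d_t}(\xi_t,b_t)=2\alpha_t\chi'\bigl(\beta_tv_t+O(\sigma)\bigr).$$
Adding these two estimates completes the proof. □

PROOF OF LEMMA 6.4. Define the *phase*
$$\psi(h,p):=-h^{-1}\ln(1-p+pe^{-h}).$$
It extends smoothly to $[0,4\gamma]\times[0,1]$, where $c\le\partial_p\psi\le C$, $\psi(h,0)=0$ and $\psi(h,1)=1$. For fixed $h$, therefore, $\partial_h\psi$ is a $C$-Lipschitz function of $\psi\in[0,1]$ that vanishes at both endpoints. Writing $\|\cdot\|$ for the distance to the nearest integer, we obtain
$$|\partial_h\psi(h,p)-\partial_h\psi(h,p')|\le C\|\psi(h,p)-\psi(h,p')\|.\tag{8.10}$$

Let $h=2\alpha_t$ and $Z_\ell:=E^\ell_te^{h\xi_t}$. Then $E^\ell_{t+1}e^{-hb_{t+1}}=Z_\ell^{-1}E^\ell_te^{h(\xi_t-b_{t+1})}$. Since $\xi_t-b_{t+1}+b_t$ is an integer constant on the group,
$$\psi(h,p_{\ell,t+1})\equiv\psi(h,p_{\ell,t})+h^{-1}\ln Z_\ell\pmod1.$$
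Put $\zeta_t:=\ln(W_{1,t}/W_{2,t})$. Then $\zeta_{t+1}-\zeta_t=\ln(Z_1/Z_2)$, and $\zeta_t=O(w\alpha_t)$ by (6.9). Consequently the functions
$$D_t(h):=\psi(h,p_{1,t})-\psi(h,p_{2,t})-\zeta_t/h$$
satisfy $D_{t+1}(2\alpha_t)\equiv D_t(2\alpha_t)\pmod1$.

We may thus define a Lipschitz function $\Theta$ on $[2\alpha_T,2\alpha_1]$ by setting $\Theta(h):=\|D_{t+1}(h)\|$ for $2\alpha_{t+1}\le h\le2\alpha_t$. By (8.10), $|\Theta'(h)|\le C\Theta(h)+Cw/h$ almost everywhere. Gronwall's inequality gives
$$\Theta(2\alpha_1)\le C\,\Theta(2\alpha_t)+Cw\ln(\alpha_1/\alpha_T).$$
The last term is $o(1)$, since $\alpha_1/\alpha_T\le2\sqrt T$. Also $\Theta(2\alpha_1)\ge c$, since $p_{1,1}=0$ and $p_{2,1}=\frac12+o(1)$. Hence $\Theta(2\alpha_t)\ge c$.

So at least one of the two phases at time $t$ is at distance at least $c$ from the integers. The corresponding $p_{\ell,t}$ lies in $[c,1-c]$. □

PROOF OF THEOREM 5.1. We first show that the constructed run is the optimal-case run. Let $R(k,t)$ be the edge of column $t$ under $\mathbf d_k$, where $t\le T$, $k\le T+1$ and $k\ne t$. Then
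$$\frac{r_t-R(k,t)}2=\sum_{\ell\ge1}W_{\ell,k}\,(E^\ell_k\xi_t-E^\ell_t\xi_t)+\sum_{\ell\ge0}(W_{\ell,k}-W_{\ell,t})\,E^\ell_t\xi_t.$$
Each large group has weight at least $1/3$. By Lemmas 6.3 and 6.4, the first sum is therefore at least $ca_t-C\sigma a_{\min(k,t)}$. By (6.2), (6.7) and (6.9), the second sum is $O(wa_{\min(k,t)})$. Since $r_t\le\rho+C\nu a_t$, taking $\nu$ small gives
$$R(k,t)\le\rho-ca_t+Cwa_{\min(k,t)}.$$

If $k>t$, this is less than $\rho$. If $k<t$, it is at most $\rho+Cwa_k$, which is less than $r_k$ by (6.7) and $w=o(\eta)$. The reference columns have edge exactly $\rho$ throughout, while $r_k>\rho$. So at every iteration $k\le T$, column $k$ is the unique column of largest edge.

Next we identify the maximum margin. The uniform combination of the reference columns has margin $\rho$, and under $\mathbf d_{T+1}$ no column has edge above $\rho$. So the maximum margin is exactly $\rho$.

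It remains to compute the rate. Let $\Delta_t:=\rho-g_t$. By (3.1) and (6.8),
$$\Delta_t-\Delta_{t+1}\le(1+C\nu)\frac{\Delta_t^4}{3c_\rho\ln m}.$$
In particular $\Delta_{t+1}=(1-o(1))\Delta_t$, and so
$$\Delta_{t+1}^{-3}-\Delta_t^{-3}\le\frac{3(\Delta_t-\Delta_{t+1})}{\Delta_{t+1}^4}\le\frac{1+C\nu}{c_\rho\ln m}.$$
Summing from $\Delta_1=\rho$ gives $\Delta_t^{-3}\le\rho^{-3}+(1+C\nu)t/(c_\rho\ln m)$. By the first part of (6.8), $\rho-\mu_t\ge(1-C\nu)\Delta_t$. The theorem follows on choosing $\nu$ small in terms of $\rho$ and $\delta$. □

**9. Conclusions.** The bounds of [12] can be improved to $(1+o(1))c_\rho\varepsilon^{-3}\ln m$, for arc-gv as well as for the smooth margin algorithms. As worst-case guarantees they can be improved no further in the range of Corollary 5.1. Neither an exact line search, nor replacing the smooth margin by the true margin, nor an optimal weak learning algorithm changes even the leading constant.

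The quantity $P_t$ explains the exponent. When the edges stay near $\rho$, the product $s_tK(g_t)$ stays near $\gamma\ln m$. Accuracy $\varepsilon$ then requires $s_t$ of order $\varepsilon^{-2}\ln m$, and most of this must be accumulated in steps of order $\varepsilon$. The delay is not caused by any lack of sparse solutions: our matrices have a maximum margin solution with only $Q$ weak classifiers.

9.1. *Open problems.* Our construction uses a new weak classifier at every iteration. Can the cubic rate be forced when the number of columns, as well as the number of rows, is polylogarithmic in $1/\varepsilon$? We have also made no attempt to optimize $\nu$, and we do not know whether the slow phase can last for $e^{cm}$ iterations. Finally, Example 4.1 relies on a nonoptimal choice of weak classifier. It remains to determine the worst-case rate of the last iterate of arc-gv in the optimal case.
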